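\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\title{Recovering continuous-time dynamics from suprema data}
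\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A process read once a day is subject to aliasing: different dynamics can produce the same data. We prove that daily suprema escape this defect in several large classes of models. Among aperiodic stationary Gaussian processes whose covariance is analytic away from the origin, including all continuous-time ARMA and fractional Ornstein-Uhlenbeck processes, the law of two consecutive suprema determines the process. For decreasing covariances with a regular tail, the law of the suprema sequence also determines an arbitrary continuous diurnal cycle in the mean. We then consider a smooth function of a hidden elliptic diffusion, not necessarily reversible, on a closed manifold of dimension at least two. Under explicit nonresonance and nondegeneracy conditions, the suprema determine the manifold, the generator and the function, up to diffeomorphism. For an analytic generator, these conditions hold for a generic function and all but countably many window lengths. Among continuous processes that are functions of a stationary reversible Markov process, the continuous-time law is determined with no further condition. Heat wave probabilities can therefore be estimated consistently on compact ergodic families in each class. No rate of convergence is claimed.
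\end{abstract}

\section{Introduction}

A heat wave depends on the whole temperature path, nights included, whereas a weather record may contain only the highest temperature of each day. Blanchet-Scalliet, Dorobantu, Gay, Maume-Deschamps and Ribereau \cite{BDGMR} bridge this gap by fitting a stationary Ornstein-Uhlenbeck (OU) process to the daily suprema and simulating the fitted process. Their consistency result depends on an injectivity property that they test numerically. They also mention ARMA and fractional models as alternatives, and real temperatures have in addition a diurnal cycle and many unobserved drivers. This raises a basic question. When the model is no longer a three-parameter one, do the suprema still determine what happens during the day?

For readings taken at a fixed hour, the answer is no. Frequencies that differ by a multiple of $2\pi$ are confounded, already in linear Gaussian models \cite{Phi,HSa}, and the shape of a diurnal cycle is lost. Two classical remedies are to sample at random times \cite{SS} or to assume reversibility \cite{HSc}. The nonparametric theory for scalar diffusions \cite{GHR} rests on the second one. For data of extremal type, the closest results known to us concern the maximum of finitely many Gaussian variables \cite{AG}, and scalar diffusions observed through their exit times or exit sides \cite{BC,NV}. In \cite{RPM}, temperature curves are imputed from daily extremes with the help of nearby hourly records.

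We show that suprema provide their own random sampling. A very high daily supremum is reached at a time which is nearly uniform over the day. This time is not recorded, but it affects the suprema of the other days. We obtain the following results, each of which is a uniqueness statement within the class described.
\begin{itemize}
\item Two consecutive suprema determine an aperiodic stationary Gaussian process whose covariance is analytic on $(0,\infty)$ (Theorem \ref{th:gauss}).
\item The suprema determine both the covariance and a continuous diurnal cycle, when the covariance decreases and has a regular tail (Theorem \ref{th:diurnal}).
\item The suprema determine the law of any continuous process which is a function of a stationary reversible Markov process (Proposition \ref{prop:rev}).
\item For a function of an elliptic diffusion on a closed manifold, the suprema determine the continuous-time law and the whole hidden system, under conditions (H1)--(H4) below (Theorem \ref{th:main}). Neither reversibility nor a bound on the frequencies is assumed, and the dimension, at least two, is unknown.
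\end{itemize}
The last result is the main one. It is a counterpart, for noisy dynamics and suprema data, of the embedding theorem of Takens \cite{Tak}; see \cite{GPVC} for recent work on stochastic embeddings from ordinary time series. We have not found any of these four statements in the literature.

Section \ref{sec:pb} describes the models and the estimator. The results are stated and proved in Section \ref{sec:tools}. Section \ref{sec:appl} gives examples and returns to risk measures. The genericity of our conditions is proved in the Appendix.

\section{Estimation Problem}
\label{sec:pb}

The temperature $X=(X_t)_{t\geq0}$ always has continuous paths. The length of the observation window is the unit of time, and the data are
\[S_i=\max_{i-1\leq t\leq i}X_t,\qquad i\geq1.\]
Objects attached to a second model carry a tilde. Two models \emph{have the same suprema} if the sequences $(S_i)_{i\geq1}$ and $(\tilde S_i)_{i\geq1}$ have the same law.

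\paragraph{Gaussian models.} Here $X_t=\mu(t)+Y_t$. The function $\mu$ is continuous and $1$-periodic, and $Y$ is a centred stationary Gaussian process with covariance $r$. We always assume that $Y$ is aperiodic, that is, $r(t)<r(0)$ for $t\neq0$. We put $\rho=r/r(0)$. For a nonconstant $\mu$ we shall use the following condition.
\begin{itemize}
\item[(T)] The function $r$ is $C^1$ on $(0,\infty)$ with $r'<0$, and there is $\gamma\geq0$ such that $r'(t+x)/r'(t)\to e^{-\gamma x}$ as $t\to\infty$, locally uniformly in $x\geq0$.
\end{itemize}

\paragraph{Hidden Markov models.} Here $X_t=f(Z_t)$, where $Z$ is a stationary time-homogeneous Markov process on any measurable space. Its marginal law is $\nu$ and its semigroup on the complex space $L^2(\nu)$ is $(P_t)$. The model is \emph{reversible} if $(Z_{t-s})_{0\leq s\leq t}$ and $(Z_s)_{0\leq s\leq t}$ have the same law for every $t$.

\paragraph{Elliptic systems.} An elliptic system $(M,L,f)$ is a hidden Markov model of the following kind. The state space $M$ is a compact connected smooth manifold without boundary, of dimension $d\geq2$. The generator of $Z$ is $L=\frac12\Delta+b\cdot\nabla$, for a smooth Riemannian metric and a smooth vector field $b$. The function $f$ is smooth.

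The invariant law $\nu$ has a smooth positive density and $A=-L$ has discrete spectrum. For an eigenvalue $\lambda$ of $A$, let $E_\lambda$ be its Riesz projector. The finite rank operator $P_tE_\lambda$ has a smooth kernel with respect to $\nu$. Its value at $(z,z)$, denoted by $u_\lambda(t,z)$, is $e^{-\lambda t}$ times a polynomial in $t$. We shall use four conditions.
\begin{itemize}
\item[(H1)] The maximum of $f$ is attained at a single point $z^*$.
\item[(H2)] No two distinct eigenvalues of $A$ differ by an element of $2\pi i\Z$.
\item[(H3)] For every eigenvalue $\lambda$, the function $u_\lambda(\cdot,z^*)$ is not identically zero.
\item[(H4)] The functions $f_0=f$, $f_{j+1}=\nabla f\cdot\nabla f_j$ $(j\geq0)$ separate the points of $M$.
\end{itemize}
Condition (H2) is customary in the study of aliasing \cite{Phi}. It does not remove aliasing from readings at a fixed hour, and neither do the four conditions together (Section \ref{sec:alias}). For a simple eigenvalue, (H3) says that the eigenfunction and the adjoint eigenfunction do not vanish at $z^*$.

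\paragraph{The estimator.} Fix continuous functions $\varphi_j:\R^{k_j}\to[0,1]$, $j\geq1$, such that the numbers $\E[\varphi_j(S_1,\dots,S_{k_j})]$ determine the law of $(S_i)$. Smoothed indicators of orthants with rational corners will do. Let $F_{n,j}$ be the average of $\varphi_j$ over the blocks of $k_j$ consecutive terms of $S_1,\dots,S_n$, with $F_{n,j}=0$ if $k_j>n$. Given a weakly compact set $\Theta$ of laws on $C(\R_+)$, choose
\begin{equation}\label{eq:est}
\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}D_n(\theta),\qquad
D_n(\theta)=\sum_{j\geq1}2^{-j}\big(\E_\theta[\varphi_j(S_1,\dots,S_{k_j})]-F_{n,j}\big)^2 .
\end{equation}
This is the least squares method of \cite{BDGMR}, applied to joint laws instead of finitely many values of the marginal distribution function.

\begin{remark}
Some structure is indispensable. If $X$ is stationary and indexed by $\R$, then
\[\bar X_t=\min_{t-1\leq s\leq t}\ \max_{s\leq v\leq s+1}X_v\]
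is stationary and continuous, and $X_t\leq\bar X_t\leq S_i$ on $[i-1,i]$. Thus $X$ and $\bar X$ have the same daily suprema, path by path, although all dips shorter than a day have been filled in. If $X$ is an OU process, $\bar X$ is strictly more likely than $X$ to stay above a given level for three days.
\end{remark}

\section{Theoretical Tools}
\label{sec:tools}

\subsection{Time of a high exceedance}

Let $a^*\leq\infty$ be the upper end of the support of $S_1$. For $a<a^*$ and a compact interval $J$, write
\[C_J=\Big\{\max_{t\in J}X_t\geq a\Big\},\qquad \epsilon_a=\P(S_1\geq a).\]
When an integer $n$ is fixed, $J_i$ stands for $[(i-1)/n,i/n]$. The next lemma is an elementary form of a principle familiar from the double sum method \cite{Pit}.

\begin{lemma}\label{lem:unif}
Let $X$ be stationary. Assume that, for all disjoint compact intervals $J$ and $J'$,
\begin{equation}\label{eq:pair}
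\P(C_J\cap C_{J'})=o(\epsilon_a)\qquad\text{as }a\uparrow a^*.
\end{equation}
Then, for every $n$, the total variation distance between $\P(\,\cdot\mid S_1\geq a)$ and $\frac1n\sum_{i=1}^n\P(\,\cdot\mid C_{J_i})$ tends to $0$.
\end{lemma}

\begin{proof}
Let $p_a=\P(C_{J_1})$, so that $\epsilon_a\leq np_a$. The interval $[0,k+1]$ contains $nk$ disjoint compact intervals of length $1/n$. Bonferroni's inequality and \eqref{eq:pair} give
\[nkp_a-o(\epsilon_a)\leq\P(C_{[0,k+1]})\leq(k+1)\epsilon_a .\]
Since $k$ is arbitrary, $np_a\sim\epsilon_a$. Hence the nonnegative variable $\sum_i\ind_{C_{J_i}}-\ind_{\{S_1\geq a\}}$ has mean $o(\epsilon_a)$. The two measures have densities $\ind_{\{S_1\geq a\}}/\epsilon_a$ and $\sum_i\ind_{C_{J_i}}/(np_a)$, whose difference therefore tends to $0$ in $L^1(\P)$.
\end{proof}

\subsection{Stationary Gaussian models}

\begin{theorem}\label{th:gauss}
Two Gaussian models with constant means have the same law in each of the following cases.
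\begin{enumerate}
\item[(a)] Both covariances are real analytic on $(0,\infty)$, and $(S_1,S_2)$ has the law of $(\tilde S_1,\tilde S_2)$.
\item[(b)] One covariance is strictly decreasing on $[0,\infty)$, and the models have the same suprema.
\end{enumerate}
\end{theorem}

The proof uses the shape of a Gaussian path near a high peak. This standard consequence of large deviations (compare \cite[Theorem 4.1]{AMS}) does not require a constant mean.

\begin{lemma}\label{lem:shape}
Consider a Gaussian model and a compact interval $J\subset[0,T]$, possibly a single point. Then $\log\P(C_J)\sim-a^2/(2r(0))$ as $a\to\infty$. For every $\delta>0$ there is $\eta>0$ such that, for large $a$,
\begin{equation}\label{eq:shape}
\P\Big(C_J,\ \min_{t\in J}\max_{s\in[0,T]}\big|X_s/a-\rho(s-t)\big|\geq\delta\Big)\leq\exp\Big(-\frac{(1+\eta)a^2}{2r(0)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
In $C[0,T]$, the family $Y/a$ satisfies a large deviation principle with speed $a^2$ and good rate function $\frac12\|h\|^2$, where $\|\cdot\|$ is the reproducing kernel norm \cite{Lif}. So does $X/a$, because $\mu$ is bounded. If $h(t)\geq1$, the reproducing property gives $\|h\|^2\geq1/r(0)$, with equality only for $h=\rho(\cdot-t)$. This yields the upper bound for $\P(C_J)$, and the lower bound follows from $\P(C_J)\geq\P(X_t\geq a)$ for $t\in J$. The event in \eqref{eq:shape} says that $X/a$ lies in a closed set which contains none of the minimizers. A good rate function attains its infimum on a closed set, if this infimum is finite. The infimum is therefore larger than $1/(2r(0))$.
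\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
The tail of $S_1$ gives $r(0)=\tilde r(0)$. If $J$ and $J'$ are disjoint, aperiodicity allows us to choose $0<\delta<1-\max\{\rho(s-t):t\in J,\,s\in J'\}$. Then \eqref{eq:shape} implies \eqref{eq:pair}.

We apply Lemma \ref{lem:unif}, use \eqref{eq:shape} on each $J_i$, and let $n\to\infty$. Conditionally on $S_1\geq a$, the path $X/a$ thus converges in law, on every compact interval, to $\rho(\cdot-1+U)$, where $U$ is uniform on $[0,1]$. Under the same conditioning,
\begin{equation}\label{eq:tail}
(S_{k+2}/a)_{k\geq0}\ \Longrightarrow\ \big(m(k+U)\big)_{k\geq0},\qquad m(x)=\max_{x\leq t\leq x+1}\rho(t).
\end{equation}

(a) The variables $m(U)$ and $\tilde m(U)$ have the same law. Take $y<1$ larger than the maxima of $\rho$ and $\tilde\rho$ on $[1,2]$. Let $x(y)\in(0,1)$ be the last point of $[0,1]$ at which $\rho=y$. Then $m(U)\geq y$ if and only if $U\leq x(y)$, so
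\[x(y)=\P(m(U)\geq y)=\tilde x(y).\]
Hence $\rho$ and $\tilde\rho$ both take the value $y$ at $x(y)$. They agree at uncountably many points of $(0,1)$, and so everywhere by analyticity.

(b) Put $\bar\rho(x)=\sup_{t\geq x}\rho(t)$, a continuous nonincreasing function. By \eqref{eq:tail}, the suprema determine the law of $\sup_{j\geq k}m(j+U)=\bar\rho(k+U)$. The quantile function of this law is $x\mapsto\bar\rho(k+1-x)$. The two models therefore have the same $\bar\rho$. Say that $\rho$ is strictly decreasing. Then $\sup_{t\geq x}\tilde\rho(t)=\rho(x)$ for all $x\geq0$. Since $\rho(x+\delta)<\rho(x)$, this forces $\max_{[x,x+\delta]}\tilde\rho=\rho(x)$ for every $\delta>0$. Thus $\tilde\rho=\rho$.

In both cases $r=\tilde r$, and $\E[S_1]=\E[\tilde S_1]$ then gives the equality of the means.
\end{proof}

\subsection{Diurnal cycle}

\begin{theorem}\label{th:diurnal}
If two Gaussian models satisfy \emph{(T)} and have the same suprema, then $\mu=\tilde\mu$ and $r=\tilde r$.
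\end{theorem}

A high peak now prefers the warmest hour. Its time can still be read from the following days, and the cost of placing it at another hour reveals the mean at that hour. Fix $N\geq1$, let $|\cdot|$ be the maximum norm on $\R^N$, and put
\[V=(S_2,\dots,S_{N+1}),\qquad c(t)=\big(\rho(1-t),\dots,\rho(N-t)\big),\quad t\in[0,1].\]

\begin{lemma}\label{lem:second}
Assume that $\rho$ is strictly decreasing on $[0,\infty)$. For $y\in\R^N$,
\[\lim_{\delta\downarrow0}\limsup_{a\to\infty}\frac1a\Big[r(0)\log\P\big(S_1\geq a,\ |V/a-y|\leq\delta\big)+\frac{a^2}2\Big]
=\begin{cases}\mu(t)&\text{if }y=c(t),\\-\infty&\text{if }y\notin c([0,1]).\end{cases}\]
\end{lemma}

\begin{proof}
The curve $c$ is continuous and injective, and $c(t)$ lists the suprema of $\rho(\cdot-t)$ on days $2,\dots,N+1$. If $y=c(t)$, then \eqref{eq:shape} with $J=\{t\}$ shows that the probability is at least $(1-o(1))\P(X_t\geq a)$. Since $r(0)\log\P(X_t\geq a)=-a^2/2+a\mu(t)+o(a)$, the limit is at least $\mu(t)$.

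For the upper bound, cover $\{S_1\geq a\}$ by $C_{J_1},\dots,C_{J_n}$. If $c(J_i)$ is at distance more than $2\delta$ from $y$, the contribution of $C_{J_i}$ is bounded by \eqref{eq:shape}, and gives $-\infty$ in the limit. This covers all $i$ when $y\notin c([0,1])$ and $\delta$ is small. For the other intervals, Borell's concentration inequality \cite{Lif} gives, for large $a$,
\[r(0)\log\P(C_{J_i})\leq-\tfrac12\big(a-\max_{J_i}\mu-e_n\big)^2,\qquad e_n=\E\Big[\max_{[0,1/n]}Y\Big].\]
If $y=c(t)$, these intervals shrink to $t$ as $\delta\to0$ and $n\to\infty$. Moreover $e_n\to0$. The limit is thus at most $\mu(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:diurnal}]
Again $r(0)=\tilde r(0)$. By Lemma \ref{lem:second}, the curves $c$ and $\tilde c$ have the same image for every $N$. With $N=1$, we get an increasing homeomorphism $\tau$ of $[0,1]$ such that $\rho=\tilde\rho\circ\tau$ on $[0,1]$. With general $N$, the lemma then gives, for $x\in[0,1]$ and all integers $k\geq0$,
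\[\rho(k+x)=\tilde\rho(k+\tau(x)),\qquad \mu(1-x)=\tilde\mu(1-\tau(x)).\]
In particular $\rho$ and $\tilde\rho$ agree at the integers. By (T), for every $x\geq0$,
\[\frac{\rho(k)-\rho(k+x)}{\rho(k)-\rho(k+1)}\ \underset{k\to\infty}{\longrightarrow}\ w_\gamma(x)=\frac{\int_0^xe^{-\gamma s}\dd s}{\int_0^1e^{-\gamma s}\dd s}.\]
Taking $x=2$ gives $\gamma=\tilde\gamma$. For $x\in[0,1]$ we then have $w_\gamma(x)=w_\gamma(\tau(x))$, so $\tau$ is the identity.
\end{proof}

\subsection{Reversible hidden models}

In a hidden Markov model, define contractions of $L^2(\nu)$ by
\[Q_a(t)\phi=\E\big[\phi(Z_t)\ind_{\{\max_{[0,t]}X<a\}}\,\big|\,Z_0=\cdot\,\big],\qquad Q_a=Q_a(1).\]
By the Markov property, $Q_a(s+t)=Q_a(s)Q_a(t)$ and
\begin{equation}\label{eq:word}
\P\Big(\max_{[(i-1)t,\,it]}X<a_i,\ 1\leq i\leq n\Big)=\nu\big(Q_{a_1}(t)\cdots Q_{a_n}(t)1\big).
\end{equation}

\begin{proposition}\label{prop:rev}
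If two reversible hidden Markov models have the same suprema, then $X$ and $\tilde X$ have the same law.
\end{proposition}

We use a linear device from the identification theory of functions of Markov chains \cite{BK}. Take any two hidden Markov models with the same suprema, reversible or not. Bold letters denote direct sums on $L^2(\nu)\oplus L^2(\tilde\nu)$, such as $\bQ_a=Q_a\oplus\tilde Q_a$. Let $G$ be the closed span of the vectors $\bQ_{a_1}\cdots\bQ_{a_n}(1,1)$, with $n\geq0$ and $a_i\in\R$. Let $\Bcal$ be the set of bounded operators $B\oplus\tilde B$ that map $G$ into itself. It is a weakly closed algebra containing the identity and every $\bQ_a$. By \eqref{eq:word} with $t=1$, we have $\nu(\phi)=\tilde\nu(\tilde\phi)$ for all $(\phi,\tilde\phi)\in G$. Hence
\begin{equation}\label{eq:match}
\nu(B1)=\tilde\nu(\tilde B1)\qquad\text{for all }B\oplus\tilde B\in\Bcal .
\end{equation}

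\begin{lemma}\label{lem:alg}
If $\bQ_a(1/n)\in\Bcal$ for all $n\geq1$ and all $a$ in a dense subset of $\R$, then $X$ and $\tilde X$ have the same law.
\end{lemma}

\begin{proof}
By \eqref{eq:word} and \eqref{eq:match}, the sequences of suprema over windows of length $1/n$ have the same law in the two models. As $n\to\infty$, the associated step functions converge locally uniformly to $X$ and $\tilde X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rev}]
Reversibility makes $\bQ_a(t)$ self-adjoint, and it is nonnegative because it equals $\bQ_a(t/2)^2$. Thus $\bQ_a(1/n)$ is the nonnegative $n$-th root of $\bQ_a$. It is a norm limit of polynomials in $\bQ_a$, so it belongs to $\Bcal$.
\end{proof}

This is the spectral argument of \cite{HSc}, applied to the killed semigroups.

\subsection{Hidden diffusions without reversibility}

\begin{theorem}\label{th:main}
Let $(M,L,f)$ and $(\tilde M,\tilde L,\tilde f)$ be elliptic systems with the same suprema. Assume that both satisfy \emph{(H1)} and \emph{(H2)}, and that the first satisfies \emph{(H3)}.
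\begin{enumerate}
\item[(a)] The processes $X$ and $\tilde X$ have the same law.
\item[(b)] If both systems also satisfy \emph{(H4)}, there is a diffeomorphism $\chi:\tilde M\to M$ such that $\tilde f=f\circ\chi$ and $\tilde L(\phi\circ\chi)=(L\phi)\circ\chi$ for all $\phi\in C^\infty(M)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:gen}
Assume that $M$ and $L$ are real analytic, or that every eigenspace of $L$ has dimension one. Then \emph{(H1)}, \emph{(H3)} and \emph{(H4)} hold for all $f$ in a residual subset of $C^\infty(M)$. Replacing the window length by $h>0$, that is, $L$ by $hL$, does not affect these three conditions, and \emph{(H2)} holds for all but countably many $h$.
\end{proposition}

The proposition is proved in the Appendix. In the theorem, the difficulty is that $\bQ_a$ has many roots and positivity no longer selects one. We first use high exceedances to find the eigenvalues of the unkilled generator. We then pass to every lower level by restricting its quadratic form.

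Let us collect the standard facts that we need. One can write $L=\frac12\operatorname{div}_\nu\nabla+v\cdot\nabla$ with $\operatorname{div}_\nu v=0$. The time reversal of $Z$ is the diffusion obtained by changing $v$ into $-v$; we denote its semigroup by $(P_t^*)$. The operator $A$ is associated with the form
\[\Ecal(\phi,\psi)=\frac12\int\nabla\phi\cdot\nabla\bar\psi\dd\nu-\int(v\cdot\nabla\phi)\bar\psi\dd\nu,\qquad\phi,\psi\in H^1(M),\]
which satisfies
\begin{equation}\label{eq:par}
\operatorname{Re}\Ecal(\phi,\phi)=\tfrac12\|\nabla\phi\|^2,\qquad|\operatorname{Im}\Ecal(\phi,\phi)|\leq\|v\|_\infty\|\nabla\phi\|\,\|\phi\|.
\end{equation}
In particular, every nonzero eigenvalue of $A$ has a positive real part. Since $(P_t)$ is strongly continuous on $H^1(M)$,
\begin{equation}\label{eq:deriv}
\frac1t\langle\phi-P_t\phi,\psi\rangle=\frac1t\int_0^t\Ecal(P_s\phi,\psi)\dd s\ \underset{t\downarrow0}{\longrightarrow}\ \Ecal(\phi,\psi),\qquad\phi,\psi\in H^1(M).
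\end{equation}

Let $\Dcal$ be the set of real numbers that are critical values of neither $f$ nor $\tilde f$. It is dense by Sard's theorem. For $a\in\Dcal$, the set $\Omega_a=\{f<a\}$ has a smooth, possibly empty, boundary, and
\[Q_a(t)=e^{-tA_a}\Pi_a .\]
Here $\Pi_a$ is multiplication by $\ind_{\Omega_a}$, the Dirichlet operator $A_a$ is associated with the restriction of $\Ecal$ to $H^1_0(\Omega_a)$, and functions on $\Omega_a$ are extended by zero. The operator $Q_a$ is compact. Note that $\max f=\max\tilde f=a^*$, and that $\bQ_a(t)=\bP_t$ when $a>a^*$.

For $a\in\Dcal$ and $q\neq0$, let $\bE_{a,q}$ be the Riesz projector of $\bQ_a$ at $q$. It has finite rank and commutes with $\bQ_a(t)$. On its range, all eigenvalues $\lambda$ of $\bA_a$ satisfy $e^{-\lambda}=q$, and on its kernel none does. It is therefore the sum of the Riesz projectors of $\bA_a$ at these eigenvalues, composed with $\bPi_a$. The ranges of $\bE_{a,q}$ and $\bE_{a,q}^*$ lie in the domains of $\bA_a$ and $\bA_a^*$, and hence in $H_0^1(\Omega_a)\oplus H_0^1(\tilde\Omega_a)$.

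The proof of the theorem requires three lemmas. The first adapts the classical argument for the completeness of root vectors \cite[Section XI.9]{DS}.

\begin{lemma}\label{lem:synth}
Let $a\in\Dcal$. Then $\bE_{a,q}\in\Bcal$ for every $q\neq0$. If moreover $\bA_a\bE_{a,q}\in\Bcal$ for every $q\neq0$, then $\bQ_a(t)\in\Bcal$ for every $t>0$.
\end{lemma}

\begin{proof}
Fix $x\in G$ and $y\in G^\perp$. The function $\langle(\zeta-\bQ_a)^{-1}x,y\rangle$ vanishes for large $|\zeta|$, by the Neumann series. The resolvent set of a compact operator is connected, so the function vanishes on all of it. Integration around $q$ gives the first claim.

For the second claim, consider the meromorphic function
\[g(\zeta)=\langle(\bA_a-\zeta)^{-1}\bPi_ax,y\rangle .\]
Let $\lambda$ be an eigenvalue of $\bA_a$ and let $\bE=\bE_{a,q}$ with $q=e^{-\lambda}$. On the finite-dimensional range of $\bE$, the resolvent is a polynomial in $\bA_a\bE$. Hence $(\bA_a-\zeta)^{-1}\bE\in\Bcal$, and this part contributes nothing to $g$. The other part, $(\bA_a-\zeta)^{-1}(\bPi_a-\bE)$, is holomorphic near $\lambda$. Thus $g$ is entire.

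The operator $R=(\bA_a+1)^{-1}$ is bounded from $L^2$ to $H^1$. It therefore belongs to the Schatten class of index $p$, for an integer $p>\max(d,\tilde d)$. By Carleman's inequality \cite[Section XI.9]{DS}, both the regularized determinant $\det_p(I-\zeta R)$ and the operator function $\det_p(I-\zeta R)(I-\zeta R)^{-1}$ are entire of order at most $p$. Since $(\bA_a-\zeta)^{-1}=R(I-(\zeta+1)R)^{-1}$, the entire function $g$ is a quotient of two entire functions of order at most $p$. It has order at most $p$ as well.

By \eqref{eq:par}, the numerical range of $\bA_a$ lies in a parabola $\{|\operatorname{Im}\zeta|^2\leq C\operatorname{Re}\zeta\}$. Outside this parabola, the norm of the resolvent is at most the inverse of the distance to it. Hence $g(\zeta)=O(1/|\zeta|)$ outside the sector $|\arg\zeta|<\pi/(4p)$. The Phragm\'en-Lindel\"of principle shows that $g$ is bounded inside the sector, and Liouville's theorem gives $g=0$. For $\zeta<0$, we have $g(\zeta)=\int_0^\infty e^{\zeta t}\langle\bQ_a(t)x,y\rangle\dd t$. So $\langle\bQ_a(t)x,y\rangle=0$ for every $t>0$.
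\end{proof}

\begin{lemma}\label{lem:top}
In an elliptic system satisfying \emph{(H1)}, let $K_a=(P_1-Q_a)/\epsilon_a$ for $a<a^*$. For all continuous functions $\phi$ and $\psi$,
\[\int\psi\,K_a\phi\dd\nu=\E\big[\psi(Z_0)\phi(Z_1)\mid S_1\geq a\big]\ \underset{a\uparrow a^*}{\longrightarrow}\ \int_0^1P_t^*\psi(z^*)\,P_{1-t}\phi(z^*)\dd t .\]
\end{lemma}

\begin{proof}
Points are polar because $d\geq2$, so $\epsilon_a\to0$. The transition density $p_\delta$ with respect to $\nu$ is bounded for each $\delta>0$. If $J$ and $J'$ are at distance $\delta$, the Markov property gives
\[\P(C_J\cap C_{J'})\leq\|p_\delta\|_\infty\P(C_J)\P(C_{J'})=O(\epsilon_a^2).\]
Thus Lemma \ref{lem:unif} applies.

On $C_{J_i}$, let $\sigma$ be the first time in $J_i$ at which $X\geq a$. By the strong Markov property,
\[\E[\psi(Z_0)\phi(Z_1)\mid C_{J_i}]=\E[\psi(Z_0)P_{1-\sigma}\phi(Z_\sigma)\mid C_{J_i}].\]
The set $\{f\geq a\}$ shrinks to $z^*$, and $(t,z)\mapsto P_t\phi(z)$ is uniformly continuous on $[0,1]\times M$. We may thus replace $P_{1-\sigma}\phi(Z_\sigma)$ by the constant $P_{1-i/n}\phi(z^*)$. The error tends to $0$, uniformly in $i$, as $a\uparrow a^*$ and then $n\to\infty$. The same argument for the reversed process replaces $\E[\psi(Z_0)\mid C_{J_i}]$ by $P^*_{i/n}\psi(z^*)$. The average over $i$ is a Riemann sum for the stated integral.
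\end{proof}

\begin{lemma}\label{lem:eig}
Under the assumptions of Theorem \ref{th:main}, every eigenvalue of $A$ is an eigenvalue of $\tilde A$.
\end{lemma}

\begin{proof}
This is clear for the eigenvalue $0$. Let $\lambda\neq0$ be an eigenvalue of $A$ and let $q=e^{-\lambda}$, so that $|q|<1$. Let $E\oplus\tilde E\in\Bcal$ be the Riesz projector of $\bP_1$ at $q$. By (H2), $E=E_\lambda$. Write $u=u_\lambda(\cdot,z^*)$.

For an integer $j\geq1$, put $R_j=P_jE$. Its kernel is a finite sum $\sum_l\phi_l(z)\psi_l(z')$ of products of smooth functions, and
\[\sum_lP_s\phi_l(z^*)\,P_t^*\psi_l(z^*)=u(j+s+t).\]
We expand $R_j$ in this way and apply Lemma \ref{lem:top} to each factor $K_a$. This gives
\begin{align*}
\alpha_j&:=\lim_{a\uparrow a^*}\nu(K_aR_jK_a1)=\int_{[0,1]^2}u(j+s+t)\dd s\dd t,\\
\beta_j&:=\lim_{a\uparrow a^*}\nu(K_aR_jK_aR_jK_a1)=\int_{[0,1]^3}u(j+s+t)\,u(j+1-t+s')\dd s\dd t\dd s'.
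\end{align*}
By (H3), $e^{\lambda t}u(t)$ is a nonzero polynomial. Let $wt^k$ be its leading term. Put $\kappa=\int_0^1e^{-\lambda s}\dd s=(1-q)/\lambda\neq0$. As $j\to\infty$,
\[\alpha_j\sim w\,j^kq^j\kappa^2,\qquad\beta_j\sim w^2j^{2k}q^{2j+1}\kappa^2 .\]
The unknown weight $w$ cancels in the following ratio:
\begin{equation}\label{eq:lambda}
\lambda^2=\frac{(1-q)^2}{q}\ \lim_{j\to\infty}\frac{\beta_j}{\alpha_j^2}.
\end{equation}

Define $\tilde R_j$, $\tilde\alpha_j$ and $\tilde\beta_j$ from $\tilde E$ in the same way. Since $\epsilon_a=\tilde\epsilon_a$, both $K_a\oplus\tilde K_a$ and $R_j\oplus\tilde R_j$ belong to $\Bcal$. By \eqref{eq:match}, $\tilde\alpha_j=\alpha_j$ and $\tilde\beta_j=\beta_j$. In particular $\tilde\alpha_j\neq0$ for large $j$, so $\tilde E\neq0$. By (H2) for the second system, $\tilde E=\tilde E_{\tilde\lambda}$ for a single eigenvalue $\tilde\lambda$ with $e^{-\tilde\lambda}=q$. The function $\tilde u_{\tilde\lambda}(\cdot,\tilde z^*)$ is not identically zero, again because $\tilde\alpha_j\neq0$. Hence \eqref{eq:lambda} also holds for $\tilde\lambda$, and $\tilde\lambda^2=\lambda^2$. Both numbers have a positive real part, so they are equal.
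\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Step 1: the unkilled semigroup.} By Lemma \ref{lem:eig}, $\bA$ has the same eigenvalues as $\tilde A$. By (H2), their exponentials are distinct. Let $\bE$ be the Riesz projector of $\bP_1$ at an eigenvalue $q\neq0$. On its range we therefore have $\bA=\lambda+\mathbf N$, with a single $\lambda$ and a nilpotent $\mathbf N$, and $\bP_1/q=e^{-\mathbf N}$. It follows that
\[\bA\bE=\lambda\bE+\sum_{k\geq1}\frac1k\,(I-\bP_1/q)^k\,\bE ,\]
where the sum is finite. So $\bA\bE\in\Bcal$. Lemma \ref{lem:synth}, applied at a level $a>a^*$, gives $\bP_t\in\Bcal$ for every $t>0$.

\emph{Step 2: the killed semigroups.} Let $a\in\Dcal$, $q\neq0$ and $\bE=\bE_{a,q}$. By Step 1, $\bE(I-\bP_t)\bE/t\in\Bcal$. For any vectors $x$ and $y$, both $\bE x$ and $\bE^*y$ lie in $H_0^1(\Omega_a)\oplus H_0^1(\tilde\Omega_a)$, which is contained in $H^1(M)\oplus H^1(\tilde M)$. Hence \eqref{eq:deriv} gives
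\[\frac1t\big\langle\bE(I-\bP_t)\bE x,y\big\rangle\ \underset{t\downarrow0}{\longrightarrow}\ (\Ecal\oplus\tilde\Ecal)(\bE x,\bE^*y)=\langle\bA_a\bE x,\bE^*y\rangle=\langle\bA_a\bE x,y\rangle .\]
Since $\Bcal$ is weakly closed, $\bA_a\bE\in\Bcal$. Lemmas \ref{lem:synth} and \ref{lem:alg} now prove (a).

\emph{Step 3: the hidden system.} By It\^o's formula, the covariation of $f(Z)$ and $f_j(Z)$ on $[0,t]$ equals $\int_0^tf_{j+1}(Z_s)\dd s$. A covariation is a limit in probability of sums of products of increments, and the integrand here is continuous. So the law of the process $(f_0,\dots,f_j)(Z)$ determines that of $(f_0,\dots,f_{j+1})(Z)$. Let $\Phi=(f_j)_{j\geq0}:M\to\R^\N$. By (a) and induction, $\Phi(Z)$ and $\tilde\Phi(\tilde Z)$ have the same law.

By (H4) and compactness, $\Phi$ and $\tilde\Phi$ are homeomorphisms onto their images. The images coincide, since each is the support of the common marginal law. Thus $\chi=\Phi^{-1}\circ\tilde\Phi$ is a homeomorphism, $\tilde f=f\circ\chi$, and $\chi(\tilde Z)$ has the law of $Z$. The unitary map $\phi\mapsto\phi\circ\chi$ from $L^2(\nu)$ onto $L^2(\tilde\nu)$ intertwines the semigroups, and hence the generators. By elliptic regularity, $C^\infty(M)$ is the intersection of the domains of the powers of $A$. This map therefore sends $C^\infty(M)$ onto $C^\infty(\tilde M)$, so $\chi$ is a diffeomorphism (compare \cite{ABE}).
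\end{proof}

\begin{remark}
No assumption is made on the spectra of the killed operators $A_a$. They may have resonances, multiple eigenvalues and Jordan blocks.
\end{remark}

\subsection{Consistency of the estimation}

\begin{proposition}\label{prop:cons}
Assume that $(S_i)$ is stationary and ergodic under the true law $\theta_0\in\Theta$, and that no other law in $\Theta$ has the same suprema. Then the estimator \eqref{eq:est} converges weakly to $\theta_0$, almost surely.
\end{proposition}

\begin{proof}
We argue as in \cite{BDGMR}. The function $D(\theta)=\sum_j2^{-j}(\E_\theta[\varphi_j]-\E_{\theta_0}[\varphi_j])^2$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. The ergodic theorem gives $D_n(\theta_0)\to0$ almost surely. By the triangle inequality,
\[D(\widehat\theta_n)^{1/2}\leq D_n(\widehat\theta_n)^{1/2}+D_n(\theta_0)^{1/2}\leq2D_n(\theta_0)^{1/2}.\]
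Every limit point of $(\widehat\theta_n)$ is therefore equal to $\theta_0$.
\end{proof}

The uniqueness assumption holds whenever $\Theta$ is contained in one of the classes of Theorem \ref{th:gauss}, Theorem \ref{th:diurnal}, Proposition \ref{prop:rev} or Theorem \ref{th:main}.

\section{Applications}
\label{sec:appl}

\subsection{Temperature models}

The covariance of a stationary Gaussian continuous-time ARMA process is an exponential polynomial on $(0,\infty)$. That of a fractional OU process with Hurst index $H$ solves $\ell^2r-r''=Ct^{2H-2}$ on $(0,\infty)$, for some constants $\ell$ and $C$. Both are analytic there and tend to zero, as do the Mat\'ern covariances. By Theorem \ref{th:gauss}(a), the law of two consecutive suprema distinguishes all these models from one another, whatever their orders and frequencies.

Condition (T) holds for finite sums of independent OU processes, for Mat\'ern processes, and for fractional OU processes with $H>1/2$. In the last case $r$ is a multiple of $e^{-\ell|\cdot|}*|\cdot|^{2H-2}$, whose derivative is negative on $(0,\infty)$ and asymptotic to a multiple of $t^{2H-3}$. For all these noises, any continuous diurnal cycle is identified, including its values at night.

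Proposition \ref{prop:rev} applies to continuous functions of a stationary Langevin diffusion in any dimension.

\subsection{Models that daily readings cannot separate}
\label{sec:alias}

The covariances $e^{-|t|}\cos(2\pi kt)$, $k=0,1,2,\dots$, agree at the integers. Daily readings cannot tell the OU process ($k=0$) from a damped oscillation of period one day ($k=1$). Theorem \ref{th:gauss}(a) separates all of them.

For a nonlinear example, take the flat torus $M=\R^2/\Z^2$ and $L_b=\frac12\Delta+b\cdot\nabla$, where $b$ is constant and $1,b_1,b_2$ are rationally independent. The eigenvalues of $-L_b$ are $2\pi^2|k|^2-2\pi i\,k\cdot b$, $k\in\Z^2$. They are simple and satisfy (H2), and $u_\lambda(t,z)=e^{-\lambda t}$ gives (H3). By Proposition \ref{prop:gen}, we can choose $f$ satisfying (H1) and (H4); these conditions do not involve $b$.

All the drifts in $b+\Z^2$ give the same law to $(Z_n)_{n\geq0}$. Even a daily reading of the entire hidden state cannot separate them. Yet they give pairwise different laws to the suprema of $f(Z)$. Indeed, a diffeomorphism as in Theorem \ref{th:main}(b) would preserve the metric and $f$, hence every $f_j$. By (H4) it would be the identity, and the drifts would be equal.

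\subsection{Risk measures}

Let $I_i=\min_{[i-1,i]}X$. In the two-threshold definition used in \cite{BDGMR}, a heat wave is a run of a prescribed number of days on which $S_i\geq a_{\max}$ and $I_i\geq a_{\min}$. In each of our classes, the suprema determine the law of $X$. They therefore determine the probability, the duration and the severity of heat waves, although no minimum is observed.

Consider the event that a heat wave occurs in a season of fixed length. Its boundary in $C(\R_+)$ is contained in the union of the sets $\{S_i=a_{\max}\}$ and $\{I_i=a_{\min}\}$. This union is $\theta_0$-negligible when both thresholds avoid a countable set. For such thresholds, and under the assumptions of Proposition \ref{prop:cons}, the heat wave probability computed from $\widehat\theta_n$ converges almost surely to the true one.

\section{Conclusion and future research directions}

Within the classes studied here, daily suprema determine the dynamics during the day, including features that readings at a fixed hour cannot detect. Fitting a model to suprema and then simulating it is thus justified, at the level of identification and consistency, well beyond the OU process.

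Our proofs use limits at extreme levels and analytic continuation, and they give no rate of convergence. Three other questions remain open. Is every aperiodic stationary Gaussian process determined by its suprema? Can (T) be removed from Theorem \ref{th:diurnal}? Does Theorem \ref{th:main}(a) hold without (H1)--(H3)? In particular, (H2) excludes a hidden mode whose period is exactly one day, a case that we cover only for Gaussian models.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Replacing $L$ by $hL$ multiplies the eigenvalues by $h$ and $f_j$ by $h^j$, and leaves the Riesz projectors unchanged. Each pair of distinct eigenvalues excludes at most countably many $h$ from (H2). This proves the statements about $h$.

Morse functions with distinct critical values form an open dense subset of $C^\infty(M)$, and they satisfy (H1).

For (H3), we first show that the closed set $N_\lambda=\{z:u_\lambda(\cdot,z)\equiv0\}$ has empty interior. In the analytic case, $u_\lambda(0,\cdot)$ is analytic by elliptic regularity. Its integral with respect to $\nu$ is the rank of $E_\lambda$, so it cannot vanish on an open set. If the eigenspace has dimension one, there is a single Jordan block. The leading coefficient of the polynomial $e^{\lambda t}u_\lambda(t,z)$ is then $\phi(z)\psi(z)$, where $\phi$ and $\psi$ are nonzero eigenfunctions of $L$ and of the reversed generator. Neither vanishes on an open set, by unique continuation \cite{Aro}.

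Now the set of $f$ whose maximum points all avoid $N_\lambda$ is open. It is dense, because a unique maximum point can be moved off $N_\lambda$ by a diffeomorphism close to the identity. Intersecting over the countably many $\lambda$ gives (H3) on a residual set.

For (H4), note that $f_0=f$ and $f_1=|\nabla f|^2$. By induction, for $j\geq2$,
\[f_j=2\nabla^jf(\nabla f,\dots,\nabla f)+\text{terms involving only derivatives of $f$ of order less than $j$}.\]
Because of this triangular form, $(f_0,\dots,f_{2d})$ defines a submersion on the set of $2d$-jets with nonzero gradient. Consider the pairs of such jets, based at distinct points, at which this submersion takes equal values. They form a submanifold of codimension $2d+1$. By the multijet transversality theorem \cite[Theorem II.4.13]{GG}, for $f$ in a residual set, the map sending a pair of distinct points to the pair of jets of $f$ is transverse to this submanifold. Pairs of points form a manifold of dimension $2d$, so the map misses it. Thus the $f_j$ separate any two noncritical points. The function $f_1$ separates critical points from noncritical ones, and $f_0$ separates the critical points when the critical values are distinct.
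\end{proof}

\end{document}
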